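# Learnable Conditional Treatment Effects: A Characterization, with Consequences for Proximal Causal Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** When treatment is unconfounded given covariates, off-the-shelf regression estimates the conditional average treatment effect (CATE) consistently without any smoothness assumption. When confounding is handled with proxy variables, the available guarantees require well-behaved bridge functions. We characterize the conditional estimands that can be learned with no smoothness in the covariates. For any dominated model of the conditional law and any bounded estimand, under a mild measurability condition, three statements are equivalent: the conditional estimand has a consistent estimator; its average has one; and it is both a min–max and a max–min of expected pseudo-outcomes, with bounded inner values. A simple combination of pseudo-outcome regressions is then consistent. The criterion has two opposite consequences for proximal causal learning. With categorical proxies, the CATE is learnable when the number of latent classes is known, but even the average effect has no consistent estimator once two values of that number are allowed. If one proxy is measured twice, the CATE is learnable for arbitrary confounders and proxies under the usual independence, positivity and completeness conditions, even when no bridge function exists.

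## 1 Introduction

The conditional average treatment effect describes how the benefit of an intervention varies with covariates $X$. Flexible CATE estimators such as the *R-learner* (Nie & Wager, 2021) and the *DR-learner* (Kennedy, 2023) hand their nuisance components to generic regression software. Under conditional exchangeability this practice has an unconditional justification. The CATE is a continuous function of a few conditional means, and local averaging estimates a bounded conditional mean consistently for every distribution (Stone, 1977). Smoothness affects the speed of learning, but learning always succeeds.

Sverdrup & Cui (2023) carry this approach over to unmeasured confounding. Their *P-learner* regresses a doubly robust proximal score on $X$, and their oracle bound assumes that two bridge functions are estimated faster than $n^{-1/4}$. This leaves open whether proximal learning has an unconditional justification of its own. More generally, what must we assume *within* each stratum $X=x$, so that we need assume nothing about how the strata vary with $x$?

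We answer this question for general conditional estimands. Theorem 1 shows that learning is possible exactly when the estimand can be approached from above and below by bounded envelopes of expected pseudo-outcomes. Pseudo-outcome regression, followed by a min–max step, therefore succeeds whenever any method does. The theorem also shows that the average effect has a consistent estimator only if the whole conditional effect does.

We then apply the criterion to proxies. The standard identifying assumptions do not guarantee learnability, even for binary proxies (Theorems 2 and 3). One repeated measurement does (Theorem 4).

### 1.1 Proxy Variables and Rough Covariate Dependence

Proximal causal learning uses a treatment proxy $Z$ and an outcome proxy $W$ to remove the bias caused by a hidden confounder $U$. A faint association among the observed variables can indicate a strong confounder that is poorly measured, and it then calls for a large correction. With categorical proxies and no covariates this causes no difficulty for consistency, because every fixed association eventually exceeds the sampling error.

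With a continuous covariate we must pool neighboring strata, and pooling creates faint associations too. They vanish as the neighborhoods shrink, but at an unknown speed. An estimator that reacts to every persistent association can therefore be made to react to an artifact of pooling, at infinitely many sample sizes. Our main theorem says that this mechanism, suitably generalized, is the only obstacle to consistency.

### 1.2 Previous Work

Proximal identification was developed by Kuroki & Pearl (2014), Miao et al. (2018), Shi et al. (2020) and Cui et al. (2024). Nonparametric estimators are studied by, among others, Singh (2020), Kallus et al. (2021) and Ghassami et al. (2022), and CATE learners by Sverdrup & Cui (2023) and Yang et al. (2023). Ghassami et al. (2025) and Tan & Syrgkanis (2026) study data-driven regularization. These guarantees use complexity bounds, source conditions or assumed nuisance rates. Repeated measurements are a classical remedy for measurement error, usually under additive errors (Li & Vuong, 1998) or with a third variable and spectral conditions (Hu & Schennach, 2008). Theorem 4 needs neither.

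For unconditional parameters, Le Cam & Schwartz (1960) characterize consistent estimability through a uniform structure built from all product experiments. Dembo & Peres (1994) and Boeken et al. (2026) give topological criteria for testing. For conditional parameters, Stone (1977) characterizes the consistent *weights*, and plug-in arguments cover continuous functionals of the conditional law (see Dombry et al., 2023). We know of no earlier characterization of the learnable *estimands*. Continuity, which Maclaren & Nicholson (2019) propose as a requirement for estimability, turns out not to be necessary for learnability.

Our negative results use the device of hiding a mixture in fine cells of a covariate. Robins & Ritov (1997) use it to rule out *uniform* consistency under unconfoundedness (see also Aronow et al., 2021), and Shah & Peters (2020) use a related idea for conditional independence. Boeken et al. (2026), by a Baire category argument, and Sutherland (2026) study pointwise limits on conditional independence testing. Alternating constructions that defeat pointwise consistency appear in Devroye & Lugosi (2002), and one-sided envelopes of functionals in Donoho (1988). Our contribution is to show that a construction of this kind and a representation by convex envelopes are exact alternatives.

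## 2 CATE Estimation without Smoothness

### 2.1 Setup

We observe $n$ independent copies of $(X,V)$, where $X\in\mathbb R^d$ and $V$ takes values in a standard Borel space. In the proximal problem $V=(Z,W,A,Y)$, the treatment $A$ is binary, and the target is $\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$. We use the identifying assumptions of Sverdrup & Cui (2023), with positivity made explicit.

**Assumption 1.** $Y\perp Z\mid (U,A,X)$, $\;W\perp (Z,A)\mid (U,X)$, and $(Y(0),Y(1))\perp A\mid (U,X)$.

**Assumption 2.** For every $a$, $x$ and square-integrable $g$, each of the equations $\mathbb E[g(U)\mid Z,A=a,X=x]=0$ and $\mathbb E[g(U)\mid W,A=a,X=x]=0$ implies $g(U)=0$ almost surely given $X=x$.

**Assumption 3.** $Y=Y(A)$ and $0\le Y(a)\le1$. For each $x$, the probability $P(A=1\mid U,X=x)$ is bounded away from 0 and 1. The bound is unknown and may depend on $x$.

Bridge functions, when they exist, are solutions of $\mathbb E[Y-h^*(W,A,X)\mid Z,A,X]=0$ and $\mathbb E[1\{A=a\}q^*(Z,a,X)\mid W,X]=1$.

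These assumptions restrict one stratum at a time, which suggests the following general formulation. A *model* is a nonempty set $\mathcal M$ of laws of $V$, and an *estimand* is a map $\Phi:\mathcal M\to[-1,1]$. Let $\mathcal P(\mathcal M)$ contain the laws of $(X,V)$ whose conditional laws $p_x$ lie in $\mathcal M$ for every $x$. We call $x\mapsto p_x$ the kernel, and set
$$\tau(x)=\Phi(p_x),\qquad \psi=\mathbb E[\tau(X)].$$
We consider only kernels for which $\tau$ is measurable. Estimators may be randomized.

**Definition 1.** The estimand $\Phi$ is *learnable* on $\mathcal M$ if some sequence of estimators satisfies $\mathbb E[(\hat\tau_n(X)-\tau(X))^2]\to0$ for every law in $\mathcal P(\mathcal M)$. Here $X$ is independent of the sample.

We call $(\mathcal M,\Phi)$ *regular* if the laws in $\mathcal M$ have densities with respect to one $\sigma$-finite measure $\nu$, and the graph of $\Phi$ is an analytic subset of $L_1(\nu)\times\mathbb R$. The second condition holds whenever the density and the estimand are Borel functions of a parameter in a Polish space. For dominated models we identify laws with densities and take closures in $L_1(\nu)$.

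### 2.2 Min–Max Scores for Conditional Effects

A *score*, or pseudo-outcome, is a bounded Borel function $\Gamma(V)$. We write $p[\Gamma]=\int\Gamma\,dp$.

**Definition 2.** A *min–max representation* of $\Phi$ is a countable array of scores $\Gamma^+_{ij},\Gamma^-_{ij}$ whose envelopes
$$\Phi_i^+(p)=\sup_j p[\Gamma^+_{ij}],\qquad \Phi_i^-(p)=\inf_j p[\Gamma^-_{ij}]$$
are each bounded on $\mathcal M$ and satisfy
$$\Phi(p)=\inf_i\Phi_i^+(p)=\sup_i\Phi_i^-(p)\qquad\text{for all }p\in\mathcal M.\tag{1}$$

The bound on an envelope may grow arbitrarily fast with $i$. Its role is to control pooling. Since $\Phi_i^+$ is convex and bounded, mixing in a small fraction of arbitrary strata can raise it only slightly.

To regress the scores on $X$ we use weights $\omega_1(x),\dots,\omega_n(x)\ge0$ that sum to one. They may depend on $X_1,\dots,X_n$ and on independent randomness, such as a separate training sample. Put $\sigma_n(x)^2=\sum_\ell\omega_\ell(x)^2$. We require that, for every bounded Borel $g$,
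$$\sum_\ell\omega_\ell(X)g(X_\ell)\to g(X)\quad\text{and}\quad\sigma_n(X)\to0\qquad\text{in probability.}\tag{2}$$
By Stone (1977), $k$-nearest-neighbor weights with $k\to\infty$, $k/n\to0$ and a suitable rule for ties satisfy (2) for every law of $X$ on $\mathbb R^d$.

**Algorithm 1** (*Min–max learner*). Let $b_{ij}>0$ bound $|\Gamma_{ij}^\pm|$.

**Step 1.** Regress the scores on $X$ and, for $i\le n$, form the penalized envelopes
$$\hat\Phi_i^+(x)=\max_{j\le n}\Big\{\sum_\ell\omega_\ell(x)\Gamma^+_{ij}(V_\ell)-2b_{ij}\sigma_n(x)\sqrt{\log j}\Big\},$$
$$\hat\Phi_i^-(x)=\min_{j\le n}\Big\{\sum_\ell\omega_\ell(x)\Gamma^-_{ij}(V_\ell)+2b_{ij}\sigma_n(x)\sqrt{\log j}\Big\}.$$

**Step 2.** Put $\hat u_m=\min_{i\le m}\hat\Phi_i^+$ and $\hat l_m=\max_{i\le m}\hat\Phi_i^-$. Return
$$\hat\tau_n(x)=\min_{m\le n}\max\{\hat u_m(x),\hat l_m(x)\},$$
clipped to $[-1,1]$.

Step 2 tightens the estimated bounds until they cross. The formula comes from the classical insertion theorem for semicontinuous functions (see Tong, 1952). The algorithm does not use the bounds on the envelopes, and it has no tuning parameter beyond those of the weights.

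## 3 A Characterization of Learnability

We first state a sufficient condition and an obstruction.

**Proposition 1.** *If $\Phi$ has a min–max representation, then Algorithm 1 satisfies $\mathbb E[(\hat\tau_n(X)-\tau(X))^2]\to0$ at every law in $\mathcal P(\mathcal M)$ for which (2) holds. In particular $\Phi$ is learnable. Regularity is not needed.*

**Proposition 2.** *Let $\mathcal M$ be dominated, let $\varepsilon>0$, and let $E$ be a nonempty complete metric space. Let $f:E\to\mathcal M$ be such that $f$ and $\Phi\circ f$ are continuous. Suppose that for every $\alpha\in E$, every neighborhood $B$ of $\alpha$ and every $\eta\in(0,1)$, some $r\in\mathcal M$ satisfies*
$$r\in\overline{(1-\eta)\operatorname{conv}f(B)+\eta\operatorname{conv}\mathcal M},\qquad|\Phi(r)-\Phi(f(\alpha))|>\varepsilon.\tag{3}$$
*Then no estimator of $\psi$ is consistent at every law in $\mathcal P(\mathcal M)$ with $X$ uniform on $[0,1]$.*

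Condition (3) says that pooling similar strata, together with a small fraction of arbitrary ones, can imitate a stratum with a different effect. Our main result is that, for regular problems, one of the two propositions always applies.

**Theorem 1.** *For a regular pair $(\mathcal M,\Phi)$, the following are equivalent.*

*(a) $\Phi$ is learnable on $\mathcal M$.*

*(b) Some estimator converges in probability to $\psi$ at every law in $\mathcal P(\mathcal M)$ with $X$ uniform on $[0,1]$.*

*(c) $\Phi$ has a min–max representation.*

All proofs are in the Appendix. Statement (b) concerns one number, one known covariate distribution and an arbitrary estimator. The theorem converts it into a pseudo-outcome regression that learns the whole function $\tau$, in every dimension and under every covariate distribution. Passing from the CATE to its average may improve rates and simplify inference, but in these models it cannot restore consistency.

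## 4 Categorical Proxies

For sufficiently rich finite models the criterion reduces to continuity.

**Corollary 1.** *Let $V$ take finitely many values, and let $\operatorname{conv}\mathcal M$ be dense in the probability simplex. Then $\Phi$ is learnable if and only if it is continuous on $\mathcal M$. If it is not continuous, $\psi$ has no consistent estimator.*

Let $Z$ and $W$ have $d_Z$ and $d_W$ levels, and let $Y$ be binary. For $1\le k\le\min(d_Z,d_W)$, let $\mathcal M_k$ contain the stratum laws generated under Assumptions 1–3 by a confounder with exactly $k$ classes of positive probability. The case $k=1$ has no unmeasured confounding. The treatment effect $\Phi$ is identified on the union of all the $\mathcal M_k$.

**Theorem 2.** *Let $\mathcal K$ be a nonempty subset of $\{1,\dots,\min(d_Z,d_W)\}$. The CATE is learnable on $\bigcup_{k\in\mathcal K}\mathcal M_k$ if and only if $\mathcal K$ has one element. Otherwise the average treatment effect has no consistent estimator.*

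For example, with three-level proxies it is not enough to know that each stratum has two or three latent classes. The failure is due to the covariate. Without it, one can estimate $k$ consistently by thresholding the singular values of a contingency table at $n^{-1/4}$, and then estimate the effect.

### 4.1 An Example with Binary Proxies

The failure persists when all conditional probabilities are continuous in $x$. Let $X$ be uniform on $[0,1]$, and let $\Theta$ be the space of continuous functions $\theta:[0,1]\to[1/3,2/3]^4$ with the uniform metric.

Under $P_\theta$, the variables $Z$, $W$, $A$ and $Y=Y(0)=Y(1)$ are independent given $X=x$, and Bernoulli with means $\theta_1(x),\dots,\theta_4(x)$. There is no confounding and no treatment effect. The bridges $h^*=\theta_4(x)$ and $q^*=1/P(A=a\mid X=x)$ are continuous and bounded by 3.

Next take a continuous $t:[0,1]\to[-1/6,1/6]$ and $\delta\in(0,1/6]$. Under $P_{\theta,t,\delta}$, the confounder $U$ is a fair sign independent of $X$. Given $(U,X)$, the variables $Z,W,A,Y(0),Y(1)$ are independent and Bernoulli. Suppressing $x$, their means are
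$$\begin{aligned}Z&:\ \theta_1+\delta U, & A&:\ \theta_3+\theta_3(1-\theta_3)U,\\ W&:\ \theta_2+\delta U, & Y(a)&:\ \theta_4+t\cdot(a-\theta_3-U).\end{aligned}\tag{4}$$
Assumptions 1–3 hold, both bridges are unique and bounded, and the CATE is $t(x)$. Since $\mathbb E[U\mid A,X]=A-\theta_3$, setting $\delta=0$ in (4) gives exactly the observed law $P_\theta$.

**Theorem 3.** *Let $\Theta_0\subset\Theta$ be nonempty and open, and let $\mathcal T$ be a set of continuous functions $[0,1]\to[-1/6,1/6]$. Suppose $\hat\tau_n$ is consistent at $P_{\theta,t,\delta}$ for all $\theta\in\Theta_0$, $t\in\mathcal T$ and $\delta\in(0,1/6]$. Then for every $\theta\in\Theta_0$ outside a meager set, and every $t$ in the $L_2$ closure of $\mathcal T$, there is a subsequence of sample sizes along which*
$$\int_0^1(\hat\tau_n(x)-t(x))^2\,dx\to0\qquad\text{in }P_\theta\text{-probability.}$$

When $\mathcal T$ contains all such continuous functions, the conclusion is that on data from one fixed law with no effect, the learner comes arbitrarily close to every heterogeneity pattern bounded by $1/6$.

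The choice $\mathcal T=\{-1/6,1/6\}$ shows that knowing the CATE to be constant does not help. It also shows that no first-stage method, however it is tuned, converges in $L_2$ to an outcome bridge at all of these laws. Otherwise, averaging $\hat h(W,1,X)-\hat h(W,0,X)$ on held-out data would give a consistent estimator.

## 5 Treatment Heterogeneity with a Repeated Measurement

Proxies are often laboratory or physiological readings, as in the application of Sverdrup & Cui (2023). Such a reading can sometimes be taken twice.

**Assumption 4.** A known function $W'$ of $Z$ has the same conditional law as $W$ given $(U,X)$.

The simplest case is $Z=W'$. The measurement distribution is unknown, need not be additive, and may vary arbitrarily with $x$. The reading $W'$ may influence treatment, and $W$ may influence the outcome.

Fix an arm $a$ and write $I_a=1\{A=a\}$. For bounded functions $q,h$ and $\lambda>0$, define
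$$\Gamma^\pm_{q,\lambda;h}=I_a\,q(Z)Y\pm\Big[\{1-I_a\,q(Z)\}h(W)+\lambda\{1-h(W)h(W')\}\Big].\tag{5}$$
The upper score is the one-arm *P-learner* score $h+I_aq(Y-h)$ plus a penalty built from both readings. We let $\lambda$ range over the positive rationals. We let $q$ and $h$ range over the rational-valued simple functions of fixed countable algebras generating the Borel sets. The outer index is $(q,\lambda)$ and the inner index is $h$.

**Theorem 4.** *Under Assumptions 1–4, with $U$, $Z$ and $W$ in arbitrary standard Borel spaces, the CATE is identified and learnable. The scores (5) form a min–max representation of the mean of $Y(a)$ within a stratum. Applying Algorithm 1 to each arm and subtracting gives a consistent CATE estimator.*

The theorem assumes no densities, no smoothness, no bound on ill-posedness and no knowledge of the size of $U$. It does not assume that either bridge exists.

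The mean of the penalty $h(W)h(W')$ is the second moment of $\mathbb E[h(W)\mid U,X]$. It thus measures $h$ on the scale of the confounder, where the outcome regression is known to be at most one. The usual penalty $h(W)^2$ measures $h$ on the scale of the proxy, where no such bound is available.

Theorem 4 does not follow from a continuity argument. When $\theta_1=\theta_2$, the laws (4) satisfy Assumption 4 and converge in total variation to $P_\theta$ as $\delta\to0$, while their effect stays equal to $t$. On the other hand, apply Theorem 3 with $\Theta_0=\{\|\theta_1-\theta_2\|_\infty<\eta\}$. It shows that learnability is lost if the two measurement distributions may differ by any fixed $\eta>0$.

**Remark 1.** Repeated measurements also give ordinary loss functions for the first stage of the *P-learner*. Suppose that $Z=W'$, that $(Z,W)\perp(A,Y(0),Y(1))\mid(U,X)$, and that $\pi=P(A=a\mid U,X)$ satisfies $\mathbb E[1/\pi]<\infty$. Let $h$ and $q$ be bounded and depend on $X$ as well. Write a bar for conditional expectation given $(U,X)$, and put $\mu=\mathbb E[Y(a)\mid U,X]$. Conditioning on $(U,X)$ shows that the losses
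$$I_a\{Y-h(W,X)\}\{Y-h(Z,X)\}\quad\text{and}\quad I_a\,q(W,X)q(Z,X)-2q(Z,X)$$
have means $R_h=\mathbb E[\pi(\bar h-\mu)^2]$ and $R_q=\mathbb E[\pi(\bar q-1/\pi)^2]$, up to additive constants. The conditional bias of the score is $\mathbb E[(\pi\bar q-1)(\mu-\bar h)\mid X]$, whose $L_1$ norm is at most $\sqrt{R_hR_q}$. Both factors can be compared across candidates on held-out data. These losses combine double sampling (Baird, 1995) with Riesz regression (Chernozhukov et al., 2021).

## 6 Discussion and Extensions

We have shown that a regular conditional estimand is learnable exactly when it has a min–max representation by pseudo-outcomes. Proximal identification extends identification under unconfoundedness, but its assumption-free consistency does not extend with it. Something must be added, either across strata, such as quantitative smoothness, or within them, such as a known number of latent classes or a repeated measurement. The last can be arranged when a study is designed.

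Our results concern consistency. No uniform rate is possible at this generality, even for ordinary regression, and we make no claim about the finite-sample performance of Algorithm 1. It would be useful to develop rates for the losses in Remark 1. Two questions about the characterization remain open: whether necessity holds without domination, and what replaces it when the model links different strata.

## References

Aronow, P. M., Robins, J. M., Saarinen, T., Sävje, F., and Sekhon, J. (2021). Nonparametric identification is not enough, but randomized controlled trials are. arXiv:2108.11342.

Baird, L. (1995). Residual algorithms: Reinforcement learning with function approximation. *ICML*.

Boeken, P., Skapinakis, E., Genin, K., and Mooij, J. M. (2026). Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.

Chernozhukov, V., Newey, W. K., Quintas-Martinez, V., and Syrgkanis, V. (2021). Automatic debiased machine learning via Riesz regression. arXiv:2104.14737.

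Cui, Y., Pu, H., Shi, X., Miao, W., and Tchetgen Tchetgen, E. (2024). Semiparametric proximal causal inference. *J. Amer. Statist. Assoc.* 119.

Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. *Ann. Statist.* 22.

Devroye, L. and Lugosi, G. (2002). Almost sure classification of densities. *J. Nonparametr. Stat.* 14.

Dombry, C., Modeste, T., and Pic, R. (2023). Stone's theorem for distributional regression in Wasserstein distance. arXiv:2302.00975.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* 16.

Ghassami, A., Robins, J. M., and Rotnitzky, A. (2025). Debiased ill-posed regression. arXiv:2505.20787.

Ghassami, A., Ying, A., Shpitser, I., and Tchetgen Tchetgen, E. (2022). Minimax kernel machine learning for a class of doubly robust functionals with application to proximal causal inference. *AISTATS*.

Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica* 76.

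Kallus, N., Mao, X., Uehara, M., and Zhang, Z. (2021). Causal inference under unmeasured confounding with negative controls: A minimax learning approach. arXiv:2103.14029.

Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

Kennedy, E. H. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. *Electron. J. Stat.* 17.

Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. *Biometrika* 101.

Le Cam, L. and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. *Ann. Math. Statist.* 31.

Li, T. and Vuong, Q. (1998). Nonparametric estimation of the measurement error model using multiple indicators. *J. Multivariate Anal.* 65.

Maclaren, O. J. and Nicholson, R. (2019). What can be estimated? Identifiability, estimability, causal inference and ill-posed inverse problems. arXiv:1904.02826.

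Miao, W., Geng, Z., and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.

Nie, X. and Wager, S. (2021). Quasi-oracle estimation of heterogeneous treatment effects. *Biometrika* 108.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48.

Shi, X., Miao, W., Nelson, J. C., and Tchetgen Tchetgen, E. (2020). Multiply robust causal inference with double-negative control adjustment for categorical unmeasured confounding. *J. R. Stat. Soc. B* 82.

Singh, R. (2020). Kernel methods for unobserved confounding: Negative controls, proxies, and instruments. arXiv:2012.10315.

Solecki, S. (1994). Covering analytic sets by families of closed sets. *J. Symbolic Logic* 59.

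Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* 5.

Sutherland, D. J. (2026). Conditional independence is not (quite) pointwise testable. arXiv:2609.24221.

Sverdrup, E. and Cui, Y. (2023). Proximal causal learning of conditional average treatment effects. *ICML*. arXiv:2301.10913.

Tan, J. and Syrgkanis, V. (2026). Adaptive estimation and inference in conditional moment models via the discrepancy principle. arXiv:2603.01337.

Tong, H. (1952). Some characterizations of normal and perfectly normal spaces. *Duke Math. J.* 19.

Yang, Y., Kuchibhotla, A. K., and Tchetgen Tchetgen, E. (2023). Forster–Warmuth counterfactual regression: A unified learning approach. arXiv:2307.16798.

## A Proof of Proposition 1

Fix $i$. We first show that $\hat\Phi_i^+(X)\to\Phi_i^+(p_X)$ in probability. Let
$$e_j=\sum_\ell\omega_\ell(X)\big\{\Gamma_{ij}^+(V_\ell)-p_{X_\ell}[\Gamma_{ij}^+]\big\}.$$
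Given $X$, the sample covariates and the weights, the summands are independent and centered. For $\delta>0$, Hoeffding's inequality and a union bound give
$$P\Big(\sup_j\big\{e_j-2b_{ij}\sigma_n(X)\sqrt{\log j}\big\}>\delta\Big)\le\mathbb E\sum_{j\ge1}j^{-2}\exp\Big(-\frac{\delta^2}{2b_{ij}^2\sigma_n(X)^2}\Big).$$
The right side tends to zero by (2) and dominated convergence. Since $p_{X_\ell}[\Gamma_{ij}^+]\le\Phi_i^+(p_{X_\ell})$ for every $j$, with probability tending to one
$$\hat\Phi_i^+(X)\le\sum_\ell\omega_\ell(X)\,\Phi_i^+(p_{X_\ell})+\delta.$$
The function $x\mapsto\Phi_i^+(p_x)$ is Borel, and it is bounded by Definition 2. By (2), the sum therefore tends to $\Phi_i^+(p_X)$.

For the other direction, fix $J$. By (2) and Chebyshev's inequality, the maximum over $j\le J$ in Step 1 converges in probability to $\max_{j\le J}p_X[\Gamma_{ij}^+]$. This limit increases to $\Phi_i^+(p_X)$ as $J\to\infty$, which proves the claim. The same argument applies to $\hat\Phi_i^-$.

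Now fix $m\le n$. The sequence $\hat u_{m'}$ is nonincreasing and $\hat l_{m'}$ is nondecreasing. Thus $\max(\hat u_{m'},\hat l_{m'})$ is at least $\hat u_m$ for $m'\le m$, and at least $\hat l_m$ for $m'\ge m$. Before clipping we therefore have
$$\min(\hat u_m,\hat l_m)\le\hat\tau_n\le\max(\hat u_m,\hat l_m).$$
As $n\to\infty$, the variables $\hat u_m(X)$ and $\hat l_m(X)$ converge in probability to $\min_{i\le m}\Phi_i^+(p_X)$ and $\max_{i\le m}\Phi_i^-(p_X)$. By (1), both limits tend to $\tau(X)$ as $m\to\infty$. Hence $\hat\tau_n(X)\to\tau(X)$ in probability, and after clipping also in mean square. ∎

## B Proof of Proposition 2

In this section $X$ is uniform on $[0,1]$. We write $|S|$ for Lebesgue measure and $\psi(p)=\int\Phi(p_x)\,dx$ for a kernel $p$.

**Lemma 1.** *Let $\bar p_x=\sum_s\lambda_s(x)p^{(s)}_x$ be a finite mixture of kernels with Borel weights. For every $n$ and $\delta>0$ there is a random Borel labeling $s(x)$, with $P(s(x)=s)=\lambda_s(x)$, that has the following property. Averaged over the labeling, the law of $n$ observations from the kernel $x\mapsto p_x^{(s(x))}$ is within $\delta$ in total variation of the law of $n$ observations from $\bar p$.*

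*Proof.* Split $[0,1]$ into $J\ge n^2/\delta$ equal intervals, and attach to each an independent uniform variable on $[0,1)$. Let $s(x)$ be the least $s$ for which the variable attached to the interval of $x$ is below $\lambda_1(x)+\dots+\lambda_s(x)$. If $X_1,\dots,X_n$ lie in distinct intervals, their labels are conditionally independent. The $V_\ell$ are then conditionally independent with laws $\bar p_{X_\ell}$. Two covariates share an interval with probability at most $n^2/J$. ∎

Suppose $\hat\psi_n$ is consistent for every finitely valued kernel in $\mathcal M$. We construct a kernel at which it fails.

At stage $k\ge1$ we have an integer $n_{k-1}$, a Borel set $S_k$, a finitely valued Borel map $\alpha_k:S_k\to E$, and a finitely valued kernel $p^k$ in $\mathcal M$ that equals $f\circ\alpha_k$ on $S_k$. Start with $n_0=1$, $S_1=[0,1]$ and a constant $\alpha_1$. Put
$$\eta_k=2^{-k}/(10\,n_{k-1}).$$
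We will ensure that $S_{k+1}\subset S_k$ and $|S_k\setminus S_{k+1}|\le3\eta_k$, so $|S_k|\ge1/2$ throughout.

*Changing the effect.* For each value $\alpha$ of $\alpha_k$, choose a neighborhood $B_\alpha$ such that
$$\operatorname{dist}(\alpha',\alpha),\qquad\|f(\alpha')-f(\alpha)\|_1,\qquad|\Phi(f(\alpha'))-\Phi(f(\alpha))|$$
are all at most $\eta_k$ for $\alpha'\in B_\alpha$. Take $r_\alpha$ from (3), with $B=B_\alpha$ and $\eta=\eta_k$.

Split $S_k$ according to the sign of $\Phi(r_{\alpha_k(x)})-\Phi(p^k_x)$, and let $S_k'$ be the larger part, so that $|S_k'|\ge1/4$. Let $r^k_x=r_{\alpha_k(x)}$ on $S_k'$ and $r^k_x=p_x^k$ elsewhere. Then
$$|\psi(r^k)-\psi(p^k)|\ge\varepsilon/4.\tag{6}$$
The kernel $r^k$ is finitely valued. We can therefore choose $n_k>n_{k-1}$ such that the event
$$F_k=\{|\hat\psi_{n_k}-\psi(r^k)|>\varepsilon/8\}$$
has probability at most $2^{-k}$ under $r^k$.

*Undoing the change.* By (3), each $r_\alpha$ is within $2^{-k}/n_k$ in $L_1$ of a finite mixture. This mixture gives total weight $1-\eta_k$ to components $f(\alpha')$ with $\alpha'\in B_\alpha$. It gives total weight $\eta_k$ to further components in $\mathcal M$, which we call exceptional. Replacing $r_\alpha$ by these mixtures on $S_k'$ changes the probability of $F_k$ by at most $2^{-k}$.

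Apply Lemma 1 with $n=n_k$ and $\delta=2^{-k}$. We obtain a random finitely valued kernel in $\mathcal M$ that equals $p^k$ off $S_k'$. The expected probability of $F_k$ under this kernel is at most $3\cdot2^{-k}$. The expected measure of the points that receive an exceptional component is at most $\eta_k$. By Markov's inequality, some realization has these two quantities at most $9\cdot2^{-k}$ and $3\eta_k$, respectively.

Call that realization $p^{k+1}$, and remove the exceptional points from $S_k$ to get $S_{k+1}$. On $S_{k+1}\cap S_k'$, let $\alpha_{k+1}(x)$ be the assigned $\alpha'$. On the rest of $S_{k+1}$, let it equal $\alpha_k(x)$. This completes the stage, and
$$\int\|p_x^{k+1}-p_x^k\|_1\,dx\le\eta_k+2\cdot3\eta_k=7\eta_k.\tag{7}$$

*The limit.* If $x$ lies in every $S_k$, then $\alpha_k(x)$ is a Cauchy sequence and converges in $E$. Otherwise $p_x^k$ is eventually constant. In both cases $p_x^k$ converges in $L_1$ to some $p_x^\infty\in\mathcal M$, and $\Phi(p_x^k)\to\Phi(p_x^\infty)$. So $p^\infty$ is a kernel in $\mathcal M$ with measurable $\tau$, and $\psi(p^k)\to\psi(p^\infty)$.

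By (7), the laws of $n_k$ observations under $p^\infty$ and $p^{k+1}$ differ in total variation by at most $7n_k\sum_{j>k}\eta_j\le2^{-k}$. Hence $F_k$ has probability at most $10\cdot2^{-k}$ under $p^\infty$. Outside $F_k$, inequality (6) gives
$$|\hat\psi_{n_k}-\psi(p^\infty)|\ge\varepsilon/8-|\psi(p^k)-\psi(p^\infty)|.$$
Thus $\hat\psi_n$ is inconsistent at $p^\infty$. ∎

## C Proof of Theorem 1

Proposition 1 shows that (c) implies (a). Taking $\hat\psi_n=\int_0^1\hat\tau_n(x)\,dx$, with $[0,1]$ viewed as a coordinate segment of $\mathbb R^d$, shows that (a) implies (b). We now assume (b) and prove (c).

Let $C$ be the closed convex hull of $\mathcal M$. For a nonempty closed convex $K\subset C$ and $t\in[0,1]$, put
$$K^t=\overline{(1-t)K+tC}.$$
These sets increase from $K^0=K$ to $K^1=C$. Fix $\varepsilon>0$. Call $K$ *stable* if there are $c\in[-1,1]$ and $\eta\in(0,1)$ such that $|\Phi-c|\le\varepsilon$ on $\mathcal M\cap K^\eta$. Call a subset of $\mathcal M$ *small* if countably many stable sets cover it.

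**Step 1: $\mathcal M$ is small.** We use a standard pruning argument for analytic sets (compare Solecki, 1994). Every nonempty analytic set is a continuous image of the Polish space $\mathbb N^{\mathbb N}$ (Kechris, 1995, Section 14). Applied to the graph of $\Phi$, this gives a continuous surjection $f:\mathbb N^{\mathbb N}\to\mathcal M$ with $\Phi\circ f$ continuous.

Let $O$ be the union of all open sets with small image under $f$. Countably many of them cover $O$, so $f(O)$ is small. Suppose $\mathcal M$ is not small. Then $E=\mathbb N^{\mathbb N}\setminus O$ is nonempty and closed, hence complete.

If an open set $N$ meets $E$, then $f(N\cap E)$ is not small. Otherwise $f(N)\subset f(N\cap E)\cup f(O)$ would be small, which would force $N\subset O$.

Now let $B$ be a neighborhood in $E$ of a point $\alpha\in E$. The closed convex hull $K$ of $f(B)$ cannot be stable, because it covers a set that is not small. Taking $c=\Phi(f(\alpha))$, we find for every $\eta\in(0,1)$ a law $r\in\mathcal M\cap K^\eta$ with $|\Phi(r)-c|>\varepsilon$. This is condition (3), so Proposition 2 contradicts (b).

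**Step 2: each stable set gives a pair of envelopes.** Let $K$ be stable, with constants $c$ and $\eta$. Define
$$\gamma(p)=\inf\{t\in[0,1]:p\in K^t\}\quad\text{for }p\in C,$$
and set $\gamma=\infty$ on the rest of $L_1(\nu)$.

Convexity of $K$ and $C$ gives $(1-s)K^t+sK^{t'}\subset K^{(1-s)t+st'}$, so $\gamma$ is convex. The set $\{\gamma\le t\}$ equals $\bigcap_{t'>t}K^{t'}$ for $0\le t<1$, and equals $C$ for $t\ge1$. So $\gamma$ is lower semicontinuous.

By the Hahn–Banach theorem, $\gamma$ is the supremum of its continuous affine minorants $L$. The open sets $\{(p,y):y<L(p)\}$ cover $\{(p,y):y<\gamma(p)\}$. Since $L_1(\nu)\times\mathbb R$ is separable, countably many minorants suffice. On probability densities each of them has the form $p[G]$ for a bounded Borel $G$, because the dual of $L_1(\nu)$ is $L_\infty(\nu)$ and constants can be absorbed. Thus $\gamma(p)=\sup_jp[G_j]$ on $\mathcal M$ for some scores $G_j$.

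The scores $c\pm(\varepsilon+2G_j/\eta)$ have envelopes
$$\Phi^\pm=c\pm(\varepsilon+2\gamma/\eta).$$
These are bounded on $\mathcal M$, where $0\le\gamma\le1$. If $p\in\mathcal M$ and $\gamma(p)<\eta$, then $p\in K^\eta$ and $|\Phi(p)-c|\le\varepsilon$. If $\gamma(p)\ge\eta$, then $2\gamma(p)/\eta\ge2\ge|\Phi(p)-c|$. Hence $\Phi^-\le\Phi\le\Phi^+$ on all of $\mathcal M$, and $\Phi^+-\Phi^-=2\varepsilon$ on $K$.

Collect these envelopes over the countable covers from Step 1, for $\varepsilon=1,1/2,1/3,\dots$. The resulting family satisfies (1). ∎

## D Proofs for Section 4

**Proof of Corollary 1.** Suppose $\Phi$ is continuous. Consider the functions $r\mapsto c+N\|r-v\|_\infty$, with $c$ and the vector $v$ rational and $N\in\mathbb N$, and keep those that dominate $\Phi$ on $\mathcal M$. There are countably many. Each is bounded and is a finite maximum of expected scores.

Given $p\in\mathcal M$ and $\varepsilon>0$, choose $\rho>0$ such that $|\Phi(r)-\Phi(p)|\le\varepsilon$ whenever $r\in\mathcal M$ and $\|r-p\|_\infty\le2\rho$. Take
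$$N\ge2/\rho,\qquad\|v-p\|_\infty\le\min(\rho,\varepsilon/N),\qquad \Phi(p)+\varepsilon\le c\le\Phi(p)+2\varepsilon.$$
The resulting function dominates $\Phi$ when $\|r-v\|_\infty\le\rho$, and is at least 1 otherwise. Its value at $p$ is at most $\Phi(p)+3\varepsilon$. Lower envelopes are built in the same way, and Proposition 1 applies.

Conversely, suppose $p_m\to p$ in $\mathcal M$ and $|\Phi(p_m)-\Phi(p)|>\varepsilon$. For each $\eta\in(0,1)$ and large $m$, we have $p_m\ge(1-\eta)p$ in every coordinate. So $p_m=(1-\eta)p+\eta r'$ for a probability vector $r'$, which lies in the closure of $\operatorname{conv}\mathcal M$. Proposition 2 applies with $E$ a single point. ∎

**Proof of Theorem 2.** Fix a stratum with $k$ classes and an arm $a$. Define the observable quantities
$$T_{zw}=P(Z=z,W=w,A=a),\qquad b_w=P(W=w),\qquad m_z=\mathbb E[Y1\{Z=z,A=a\}].$$
Let $G_{zu}=P(Z=z,A=a\mid U=u)$, $F_{wu}=P(W=w\mid U=u)$, $D=\operatorname{diag}(P(U=u))$ and $\mu_u=\mathbb E[Y(a)\mid U=u]$. Assumption 1 gives
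$$T=GDF^\top,\qquad b=FD\mathbf 1,\qquad m=GD\mu.$$
By Assumptions 2 and 3, $G$ and $F$ have full column rank. Hence $T$ has rank $k$, its Moore–Penrose inverse is $T^\dagger=(F^\top)^\dagger D^{-1}G^\dagger$, and
$$b^\top T^\dagger m=\mathbf 1^\top D\mu=\mathbb E[Y(a)].$$
This known formula (Miao et al., 2018; Shi et al., 2020) identifies $\Phi$ on the union of the $\mathcal M_k$. The Moore–Penrose inverse is continuous on matrices of fixed rank, so $\Phi$ is continuous on each $\mathcal M_k$.

Every point mass is a limit of laws in $\mathcal M_k$. To see this, let $A$ and $Y$ be nearly deterministic and independent of everything else. Let $Z$ and $W$ be independent given $U$, with channel matrices of full column rank whose columns are all close to the desired point masses. Such channels exist because full-column-rank stochastic matrices are dense when $k\le\min(d_Z,d_W)$. So Corollary 1 applies, and it remains to show that $\Phi$ is discontinuous on $\mathcal M_j\cup\mathcal M_k$ for $j<k$.

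Let $p\in\mathcal M_j$ have equally likely classes and conditionally independent proxies with full-rank channels. Let $A$ and $Y=Y(0)=Y(1)$ be fair coins independent of everything else. Then $\Phi(p)=0$.

Split the first class into $k-j+1$ subclasses, arranged in two groups of equal probability with labels $\pm1$. Keep the proxy distributions unchanged. Within this class, generate $A$ and $Y(a)$ as in (4), with the group label in place of $U$, $\theta_3=\theta_4=1/2$ and $t=1/6$. The observed law is still $p$, but the effect is $1/(6j)$.

An arbitrarily small perturbation of the two channels gives them column rank $k$ and leaves this effect unchanged. We obtain laws in $\mathcal M_k$ that converge to $p$ and have $\Phi=1/(6j)$. ∎

**Proof of Theorem 3.** Fix $t\in\mathcal T$, $\varepsilon\in(0,1)$ and $N$. Let $G_n$ be the event $\int(\hat\tau_n-t)^2\le\varepsilon$, and put
$$F=\{\theta\in\Theta:P_\theta(G_n)\le1-\varepsilon\text{ for all }n\ge N\}.$$
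This set is closed, because the law of $n$ observations is continuous in $\theta$ in total variation. We claim that $F\cap\Theta_0$ has empty interior, and so is nowhere dense.

Otherwise it contains a closed ball with center $\theta$ and radius $\eta>0$. After moving the center slightly and shrinking $\eta$, we may assume that $\theta$ takes values in $[1/3+\eta,2/3-\eta]^4$.

Let $\beta_v\in\mathbb R^{16}$ be the product Bernoulli law with mean vector $v$. The sixteen vectors $\beta_{\theta(x)+\eta\xi}$, for $\xi\in\{\pm1\}^4$, are the columns of a Kronecker product of four $2\times2$ stochastic matrices with determinant $\pm2\eta$. They form a basis whose coordinate maps are bounded uniformly in $x$. In this basis, every coordinate of $\beta_{\theta(x)}$ equals $1/16$.

The conditional law of $V$ under $P_{\theta,t,\delta}$ is within $2\delta$ of $\beta_{\theta(x)}$ in total variation. For a small fixed $\delta$, its coordinates are therefore nonnegative for all $x$. They are continuous in $x$ and sum to one. Lemma 1 now gives, for every $n$,
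$$P_{\theta,t,\delta}(G_n)\le\sup_{\xi(\cdot)}P_{\theta+\eta\xi}(G_n),$$
where the supremum is over Borel maps $\xi:[0,1]\to\{\pm1\}^4$.

Each $\theta+\eta\xi$ is an $L_1$ limit of continuous functions in the ball. So the right side is at most $1-\varepsilon$ for all $n\ge N$. This contradicts consistency at $P_{\theta,t,\delta}$ and proves the claim.

Take the union of these nowhere dense sets over $N$, rational $\varepsilon$, and a countable $L_2$-dense subset of $\mathcal T$. For $\theta\in\Theta_0$ outside this union, each such $t$ and $\varepsilon$ has $P_\theta(G_n)>1-\varepsilon$ for infinitely many $n$. Given a target in the closure of $\mathcal T$, let $t$ approach it and let $\varepsilon\to0$. Choosing increasing sample sizes along the way gives the required subsequence. ∎

## E Proof of Theorem 4

Fix a stratum and an arm $a$, and let $\|\cdot\|$ denote the $L_2$ norm for functions of $U$. Write
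$$\pi=P(A=a\mid U),\quad\mu=\mathbb E[Y(a)\mid U],\quad\bar h=\mathbb E[h(W)\mid U],\quad\kappa_q=\mathbb E[I_a\,q(Z)\mid U].$$
Assumptions 1 and 3 give
$$\mathbb E[I_a\,q(Z)Y]=\mathbb E[\kappa_q\mu],\qquad\mathbb E[\{1-I_a\,q(Z)\}h(W)]=\mathbb E[(1-\kappa_q)\bar h].$$
Since $W'$ is a function of $Z$, it is independent of $W$ given $U$. Assumption 4 then gives $\mathbb E[h(W)h(W')]=\|\bar h\|^2$.

Both families $\{\kappa_q\}$ and $\{\bar h\}$ are dense in $L_2$. Our countable families of simple functions are dense in $L_2$ under every law, so it suffices to check that orthogonal complements are trivial. If $g(U)$ is orthogonal to every $\kappa_q$, then $\mathbb E[g(U)\mid Z,A=a]=0$, and $g=0$ by Assumption 2. If $g(U)$ is orthogonal to every $\bar h$, then $W\perp A\mid U$ gives
$$\mathbb E[I_a\,g(U)/\pi\mid W]=\mathbb E[g(U)\mid W]=0.$$
The function $g/\pi$ is square-integrable by Assumption 3, so Assumption 2 again gives $g=0$.

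By density of $\{\bar h\}$ and completing the square,
$$\sup_h\big\{\mathbb E[(1-\kappa_q)\bar h]-\lambda\|\bar h\|^2\big\}=\frac{\|1-\kappa_q\|^2}{4\lambda}.$$
The envelopes of the scores (5) are therefore
$$\Phi^\pm_{q,\lambda}=\mathbb E[\kappa_q\mu]\pm\Big(\lambda+\frac{\|1-\kappa_q\|^2}{4\lambda}\Big).\tag{8}$$
We check the three properties required by Definition 2.

*They are bounded on the model.* Since $|\kappa_q|\le\sup|q|$ and $0\le\mu\le1$, the bound depends only on $q$ and $\lambda$.

*They enclose the target.* We have
$$|\mathbb E[Y(a)]-\mathbb E[\kappa_q\mu]|=|\mathbb E[(1-\kappa_q)\mu]|\le\|1-\kappa_q\|\le\lambda+\frac{\|1-\kappa_q\|^2}{4\lambda}.$$

*They are tight.* Given $\lambda$, density of $\{\kappa_q\}$ provides $q$ with $\|1-\kappa_q\|\le\lambda$. The two envelopes in (8) then differ by at most $5\lambda/2$.

Hence $\mathbb E[Y(a)]=\inf_{q,\lambda}\Phi^+_{q,\lambda}=\sup_{q,\lambda}\Phi^-_{q,\lambda}$. The envelopes depend only on the observed law of the stratum. This proves both identification and the min–max representation. Proposition 1, applied to each arm, completes the proof. ∎
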